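# THE ORACLE PROPERTY OF REGULARIZED QUANTILE REGRESSION FOR SINGLE INDEX MODELS WITH HEAVY-TAILED COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study SCAD and MCP penalized linear quantile regression in a single index model with $n$ observations and $p$ covariates, $q$ of them active. The oracle theorem of Zhong, Zhu, Li, and Cui (2016) requires sub-exponential covariates, and its authors asked whether this condition can be removed. We show that uniformly integrable second moments suffice, even when $p$ is nearly exponential in $n$. The only change to the method is an adjustment of the penalty levels that vanishes for sub-exponential covariates. The oracle property then holds at penalty and signal levels of order $\{(q+\log p)/n\}^{1/2}$, and this penalty order is sharp. For elliptical covariates no adjustment is needed, and the order falls to the optimal $(\log p/n)^{1/2}$ for every $q=o(n)$. If $n$ also exceeds a multiple of $q\log p$, then $O(\log q)$ linear programs return the oracle estimator exactly, without smoothing or a conditional density for the response.

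*Key words and phrases:* Elliptical distribution, heavy-tailed covariates, oracle property, penalized quantile regression, single index models.

## 1. Introduction

A single index model lets a response $Y$ depend on covariates $x=(X_1,\ldots,X_p)^{\mathrm T}$ through one linear combination, and leaves the form of the dependence free:
$$F(y\mid x)=F(y\mid x^{\mathrm T}\beta_0),\qquad y\in\mathbb R. \tag{1.1}$$
Here $F(\cdot\mid\cdot)$ is an unknown conditional distribution function. We write $\mathcal A$ for the support of $\beta_0$ and $q$ for its size. The model may change with the sample size $n$.

Zhong et al. (2016) proposed to find $\mathcal A$ by linear quantile regression with the SCAD penalty (Fan and Li (2001)) or the MCP (Zhang (2010)). Their Theorem 1, which extends Wang, Wu, and Li (2012), states that the oracle estimator is a local minimizer with probability tending to one. Its assumptions include

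- sub-exponential covariates, their condition (C1);
- $q=O(n^{c_1})$ with $c_1<1/2$;
- a minimal signal of order $n^{-(1-c_2)/2}$ with $2c_1<c_2\le1$;
- a bound on $p$ that forces $\log p=o(n^{c_2/3})$.

They left the removal of (C1) as an open problem.

Stronger conclusions are known when the conditional quantile is linear. Fan, Xue, and Zou (2014) showed that the local linear approximation (LLA) of Zou and Li (2008) finds the oracle estimator for signals of order $(q\log p/n)^{1/2}$. Jacobson, Ham, and Sherwood (2026) obtained a version uniform in the quantile level, with $q^2\log p=o(n)$. Tan, Wang, and Zhou (2022) reached signals of order $(\log p/n)^{1/2}$ by smoothing the loss, for light-tailed covariates and $n$ at least of order $q^{8/3}$ up to logarithms.

For single index models, Neykov, Liu, and Cai (2016) proved that the LASSO recovers $\mathcal A$ from $O(q\log p)$ observations, given Gaussian covariates, the irrepresentable condition and $E(Y^4)<\infty$. Zhang, Lian, and Yu (2020) combined nonconvex penalties with a spline estimate of the link. Goldstein, Minsker, and Wei (2018) allowed heavy-tailed elliptical covariates with known covariance, but studied estimation error rather than selection.

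We prove three results.

1. Condition (C1) can be replaced by uniform integrability of the $X_j^2$, and the growth conditions by $q+\log p=o(n)$. The oracle property holds at penalty and signal levels of order $\{(q+\log p)/n\}^{1/2}$.
2. This penalty order cannot be lowered, even under the distributional conditions of Zhong et al. (2016).
3. For elliptical covariates, including the multivariate $t$ with any $\nu>2$ degrees of freedom, the term $q$ disappears.

In the first and third results we also give conditions under which the oracle estimator is the output of LLA and the global minimizer. The third result lowers the sample size $q^{8/3}$ to the optimal $q\log p$ for elliptical designs, while allowing an unknown link and heavy tails.

Section 2 treats general covariates and Section 3 elliptical ones. Section 4 lists what remains open, and the Appendix contains the proofs.

## 2. Penalized Linear Quantile Regression with Heavy-Tailed Covariates

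### 2.1. The methodology

Fix $\tau\in(0,1)$, and put $\psi(r)=\tau-I(r<0)$ and $\rho(r)=r\psi(r)$. With $z=(1,x^{\mathrm T})^{\mathrm T}$ and $\theta=(u,b^{\mathrm T})^{\mathrm T}$, the population and sample losses are
$$L(\theta)=E\{\rho(Y-z^{\mathrm T}\theta)-\rho(Y)\},\qquad L_n(\theta)=n^{-1}\sum_{i=1}^n\rho(Y_i-z_i^{\mathrm T}\theta),$$
where the $(x_i,Y_i)$ are independent copies of $(x,Y)$.

We take $E(x)=0$ and $\mathrm{var}(x^{\mathrm T}\beta_0)>0$. As in Lemma 1 of Zhong et al. (2016), we assume the *linearity condition* that $E(x\mid x^{\mathrm T}\beta_0)$ is linear in $x^{\mathrm T}\beta_0$. Jensen's inequality given $(Y,x^{\mathrm T}\beta_0)$ then shows that $L$ has a minimizer $\theta_\tau=(u_\tau,\beta_\tau^{\mathrm T})^{\mathrm T}$ with $\beta_\tau$ proportional to $\beta_0$ (Li and Duan (1989)). Write
$$e=Y-z^{\mathrm T}\theta_\tau,\qquad \beta_{\min}=\min_{j\in\mathcal A}|\beta_{\tau,j}|,\qquad \ell_n=\log\max(p,n),\qquad r_n=\Big(\frac{q+\log n}{n}\Big)^{1/2}.$$
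The conditional $\tau$th quantile of $e$ need not be zero.

A parameter is *supported on* $\mathcal A$ if its slopes vanish on $\mathcal A^c=\{1,\ldots,p\}\setminus\mathcal A$. An *oracle estimator* $\widehat\theta^o=(\widehat u^o,\widehat\beta^{o\mathrm T})^{\mathrm T}$ minimizes $L_n$ over such parameters. We denote the minimum by $\widehat L$.

Let $p_\lambda$ be the SCAD penalty, with $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$, or the MCP, with $p'_\lambda(t)=(\lambda-t/a)_+$ and $a>1$. In both cases $p_\lambda(0)=0$, and any fixed $a$ is allowed. The objective of Zhong et al. (2016) is
$$Q_0(\theta)=L_n(\theta)+\sum_{j=1}^p p_\lambda(|b_j|).$$

This objective can fail under heavy tails. Let the inactive covariates be independent $t_3$ variables, independent of $(x_{\mathcal A},Y)$, and let $p-q\ge n^4$. Fix an observation $i$ with oracle residual $\widehat e_i\neq0$. Each inactive column satisfies $\psi(\widehat e_i)X_{ij}\ge4n$ and $\sum_{l\ne i}|X_{lj}|\le2n$ with probability at least $cn^{-3}$. With probability tending to one some column does, and $Q_0$ decreases from $\widehat\theta^o$ along that coordinate for every $\lambda\le1$.

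We therefore raise the penalty on a column when its outliers are large. Given $h>0$, define
$$H_j=n^{-1}\sum_{i=1}^n|X_{ij}|I(|X_{ij}|>1/h),\qquad h_j=\max(h,H_j),\qquad \lambda_j=\lambda h_j/h,$$
$$Q(\theta)=L_n(\theta)+\sum_{j=1}^p p_{\lambda_j}(|b_j|). \tag{2.1}$$
Column-specific penalty levels appear in Belloni and Chernozhukov (2011), and truncation of heavy-tailed data in Fan, Wang, and Zhu (2021). Here the loss uses the untruncated data, so the oracle estimator is unchanged.

The LLA algorithm starts from $b^{(0)}=0$ and solves the linear programs
$$\theta^{(t+1)}\in\operatorname*{argmin}_\theta\Big\{L_n(\theta)+\sum_{j=1}^p p'_{\lambda_j}(|b_j^{(t)}|)|b_j|\Big\}. \tag{2.2}$$

### 2.2. The oracle property

The labels (C1)–(C5) always refer to Zhong et al. (2016). Our conditions, with constants free of $n$, are as follows.

(D1) The largest eigenvalue of $E(x_{\mathcal A}x_{\mathcal A}^{\mathrm T})$ is bounded, and $\sup_n\max_jE\{X_j^2I(|X_j|>t)\}\to0$ as $t\to\infty$.

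(D2) The law of $Y$ given $x$ has no atoms, and $\Pr(|e|\le t\mid x)\le Ct$ for all $t>0$.

(D3) For some $\kappa_0>0$, $L(\theta_\tau+\delta)-L(\theta_\tau)\ge\kappa_0\|\delta\|^2$ whenever $\|\delta\|\le1$.

(D3′) The inequality in (D3) holds for $\delta$ supported on $\mathcal A$ with $\|\delta\|\le t_n$, where $t_n/r_n\to\infty$.

The tail condition in (D1) holds if moments of some order above two are bounded. Condition (D2) follows from the upper density bound in (C3).

To interpret (D3), suppose the conditional density of $e$ is at least $c$ on $[-c,c]$ whenever $x$ lies in a set $B$. The identity of Knight (1998) and the optimality of $\theta_\tau$ give
$$L(\theta_\tau+\delta)-L(\theta_\tau)\ge(c/2)E\big[I(x\in B)\min\{(z^{\mathrm T}\delta)^2,c^2\}\big]. \tag{2.3}$$
Thus (D3) holds if $\Pr(x\in B,\,|z^{\mathrm T}\delta|\ge c\|\delta\|)\ge c$ for all $\delta$. For a nonlinear link, $B$ may be a set on which the index is bounded.

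Conditions (C1)–(C4) imply (D3′). Take $B=\mathbb R^p$ and $t_n=(q^{1/2}\log^2n)^{-1}$ in (2.3), and write $z_{\mathcal A}=(1,x_{\mathcal A}^{\mathrm T})^{\mathrm T}$. The truncation at $c^2$ costs at most $\|\delta\|^2E\{\|z_{\mathcal A}\|^2I(\|z_{\mathcal A}\|>c/t_n)\}$, which is $o(\|\delta\|^2)$ by (C1). Also $E(z^{\mathrm T}\delta)^2\ge c\|\delta\|^2$ by (C2), and $t_n/r_n\to\infty$ by (C4).

**Lemma 1.** *Suppose* (D1) *holds, $h\to0$ and $nh^2\ge q+\ell_n$. With probability tending to one, $h_j=h$ for all $j\in\mathcal A$. If* (C1) *also holds, that is, $\max_jE\exp(t_0|X_j|)\le C$ for some $t_0>0$, then $\Pr(Q\equiv Q_0)\to1$.*

**Lemma 2.** *Suppose* (D1) *holds, $q=o(n)$, $h\to0$ and $nh^2\ge\ell_n$. There is a constant $K_1$ for which the following hold with probability tending to one.*

(a) *Under* (D3′), *every oracle estimator satisfies $\|\widehat\theta^o-\theta_\tau\|\le K_1r_n$.*

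(b) *Under* (D3), *every $\delta$ with $\|\delta\|\ge K_1r_n$ satisfies*
$$L_n(\theta_\tau+\delta)-L_n(\theta_\tau)+K_1\sum_{j\in\mathcal A^c}h_j|\delta_j|\ge\frac{\kappa_0}{4}\|\delta\|\min(\|\delta\|,1). \tag{2.4}$$

We consider three forms of the oracle property, where $M_0$ is the constant in the theorems below.

(O1) Every oracle estimator is a local minimizer of the objective, and its slopes have the signs of $\beta_\tau$.

(O2) Every LLA iterate with $t\ge\log_2q+M_0$ is an oracle estimator.

(O3) The global minimizers of the objective are exactly the oracle estimators.

**Theorem 1** (The Oracle Property). *Suppose* (D1), (D2) *and* (D3′) *hold, $h\to0$ and $nh^2\ge q+\ell_n$. Let*
$$M_0h\le\lambda\le\beta_{\min}/M_0,$$
*where $M_0$ is a sufficiently large constant. With probability tending to one, the objective $Q$ satisfies*

(a) (O1);

(b) (O2), *if in addition* (D3) *holds and $q\lambda^2\le1/M_0$;*

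(c) (O3), *if the conditions of* (b) *hold and $|e|$ is uniformly integrable in $n$.*

Parts (a) and (b) use no moment of $Y$.

To compare with Zhong et al. (2016), assume (C1)–(C4) and a signal of order $n^{-(1-c_2)/2}$, and take $nh^2=q+\ell_n$. By Lemma 1, part (a) gives their conclusion for their own objective $Q_0$. It needs only $c_2>c_1$ and $\log p=o(n^{c_2})$, in place of $c_2>2c_1$ and, at best, $\log p=o(n^{c_2/3})$.

Their statement must be read with two additions: the linearity condition, and a lower bound on $\lambda$. Their proof uses a lower bound that exceeds ours by a power of $n$. Their Lemma A.1 also asserts that the conditional $\tau$th quantile of $e$ is zero, which fails when the conditional quantile of $Y$ is nonlinear. We do not use that lemma.

The next theorem shows that our lower bound on $\lambda$ has the right order, however strong the signal.

**Theorem 2** (Sharpness). *Let $\tau=1/2$, $p\ge n$ and $q+\log p=o(n)$. For every $\beta_0$ with support $\mathcal A$ there is a model with $\beta_\tau=\beta_0$ that satisfies the linearity condition,* (C1)–(C3) *and* (D1)–(D3), *with absolute constants, and has the following property. Let $\widehat\theta^o$ be any oracle estimator computed from the $(x_{i,\mathcal A},Y_i)$. If $n\lambda^2=o(q+\log p)$, then*
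$$\Pr(\widehat\theta^o\text{ is a local minimizer of }Q_0)\to0.$$

## 3. Optimal Selection under Elliptical Symmetry

### 3.1. The methodology

Because $\beta_0$ is unknown, one usually secures the linearity condition by requiring it in every direction. This is equivalent to elliptical symmetry of $x$ (Eaton (1986)). In this case we use the unadjusted objective $Q_0$, and (2.2) with $\lambda_j=\lambda$.

The difficulty is that (2.4) detects curvature of the piecewise linear $L_n$ only at distances above $r_n$. Selection takes place at the scale $(\log p/n)^{1/2}$, which can be much smaller.

We obtain curvature at this scale in two steps. By rotational invariance, a regressor orthogonal to the index can hardly reduce the minimized loss, *whatever the link*. We apply this fact to an artificial response whose residuals have been pushed away from zero, and absorb the push into a small shift of that regressor. The push raises the loss linearly in the size of the shift, while the change of measure has only a quadratic cost. The difference is the required curvature.

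### 3.2. The oracle property

We replace (D2) by two conditions.

(D4) The vector $x$ is elliptically distributed, and the eigenvalues of $\Sigma=\mathrm{var}(x)$ are bounded away from zero and infinity.

(D5) $\lim_{t\downarrow0}\limsup_n\Pr(|e|\le t)=0$.

Condition (D5) is weaker than (D2), and concerns only the marginal law of $e$.

**Theorem 3** (The Oracle Property at the Optimal Signal Strength). *Suppose* (D1) *and* (D3)–(D5) *hold, $p\ge n$ and $q+\log p=o(n)$. Let*
$$M_0(\log p/n)^{1/2}\le\lambda\le\beta_{\min}/M_0,$$
*where $M_0$ is a sufficiently large constant. With probability tending to one, the objective $Q_0$ satisfies*

(a) (O1);

(b) (O2), *if in addition $q\lambda^2\le1/M_0$;*

(c) (O3), *if $q\lambda^2\le1/M_0$ and $|e|$ is uniformly integrable in $n$.*

At the smallest $\lambda$, part (b) recovers $\mathcal A$ when $\beta_{\min}\ge M_0^2(\log p/n)^{1/2}$ and $n\ge M_0^3q\log p$.

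The first order is necessary for any procedure, by the usual Fano argument (see Wainwright (2009a)). In the standard Gaussian linear model, fix $q-1$ coefficients and place one more, of size $\beta_{\min}$, in any remaining position. Two such models have Kullback–Leibler divergence $n\beta_{\min}^2$. Hence the worst-case error probability is at least
$$1-\frac{n\beta_{\min}^2+\log2}{\log(p-q+1)}.$$
When $\|\beta_\tau\|$ is bounded, $\beta_{\min}^2=O(1/q)$, so the order $q\log p$ is necessary as well.

## 4. Discussions

The order of the smallest admissible penalty is governed here by the symmetry of the covariates, and not by their tails beyond the second moment. For $p\ge n$ it is $\{(q+\log p)/n\}^{1/2}$ in the worst case under linearity in one direction. Under linearity in all directions, $(\log p/n)^{1/2}$ suffices.

The example behind Theorem 2 has an error density with a jump, which (C3) permits. Smoother densities may allow a smaller penalty without ellipticity. We have not optimized $M_0$, and we do not treat data-driven tuning, covariates of infinite variance, or the limiting distribution of the estimator.

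## Appendix: Proof of Theorems

We write $P_n$ for the sample average and $P$ for the expectation. The $\xi_i$ are independent random signs, $c$ and $C$ are positive constants, and $n$ is large. Averages of uniformly integrable variables are uniformly integrable, and row-wise i.i.d. uniformly integrable arrays obey the law of large numbers in $L^1$. We also use four standard facts.

**(F1)** Let $f_\delta=\rho(e-v^{\mathrm T}\delta)-\rho(e)$ for a random vector $v$, and let $\Phi$ be convex and nondecreasing. Then
$$E\Phi\{\sup_\delta|(P_n-P)f_\delta|\}\le E\Phi\{4\sup_\delta|P_n\xi v^{\mathrm T}\delta|\}$$
(van der Vaart and Wellner (1996, Lemma 2.3.1); Ledoux and Talagrand (1991, Theorem 4.12)).

**(F2)** Fix functions $F$ and $J$ with $0\le J\le1$. Let $\Delta=\sup|(P_n-P)f|$ over $f=F(I_B-J)$, where $B$ ranges over a family of half-spaces in $(Y,x_{\mathcal A})$.

- We have $E\Delta\le C(qEF^2/n)^{1/2}$ (van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1)).
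- If $|F|\le1$ and $\sup Pf^2\le\sigma^2\le1/4$, then $E\Delta\le C[\sigma\{q\log(1/\sigma)/n\}^{1/2}+q\log(1/\sigma)/n]$ (Chernozhukov, Chetverikov, and Kato (2014, Corollary 5.1)).
- With probability at least $1-\exp(-t)$, $\Delta\le2E\Delta+C\{(tEF^2/n)^{1/2}+t\|F\|_\infty/n\}$ (Bousquet (2002)).

**(F3)** If $U$ is uniform on the sphere of radius $\varrho$ in $\mathbb R^k$, then $E\exp(v^{\mathrm T}U)\le\exp\{\varrho^2\|v\|^2/(2k)\}$. Take independent such vectors with $k\ge3$ and $\varrho_i^2\le2k$. A function of them with Euclidean Lipschitz constant $\sigma$ deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/\sigma^2)$ (Ledoux (2001, Chapter 5)).

**(F4)** Suppose $\Pr(|A_v-A_{v'}|>t)\le2\exp\{-t^2/(\sigma^2\|v-v'\|^2)\}$ for $v,v'\in\mathcal S$. Let $G$ be a standard normal vector. With probability at least $1-2\exp(-t^2)$,
$$\sup_{v,v'\in\mathcal S}|A_v-A_{v'}|\le C\sigma\{E\sup_{v\in\mathcal S}G^{\mathrm T}v+t\operatorname{diam}\mathcal S\}$$
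(Vershynin (2018, Theorems 8.5.5 and 8.6.1)).

Finally, every unpenalized quantile regression fit has *dual scores* $\widehat\psi_i\in[\tau-1,\tau]$. They are orthogonal to each regressor, and equal $\psi$ of the residual when the residual is nonzero. If $\Pi(y)$ is the minimized loss for a response vector $y$ and $\widehat\psi$ belongs to $y$, linear programming duality gives
$$\Pi(y')\ge\Pi(y)+n^{-1}\widehat\psi^{\mathrm T}(y'-y)\quad\text{for all }y'. \tag{$*$}$$

### Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By (D1), $\varepsilon_n=\max_jE\{X_j^2I(|X_j|>1/h)\}\to0$. We have $EH_j\le h\varepsilon_n$ and $\mathrm{var}(H_j)\le\varepsilon_n/n$. Hence
$$\Pr\Big(\max_{j\in\mathcal A}H_j>h\Big)\le\frac{4q\varepsilon_n}{nh^2}\to0.$$
Under (C1),
$$E\exp\{t_0|X_j|I(|X_j|>1/h)/2\}\le1+C\exp\{-t_0/(2h)\}=1+o(h).$$
Thus $\Pr(H_j>h)\le\exp(-t_0nh/4)$. A union bound finishes the proof, since $\log p\le nh^2=o(nh)$. ∎

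**Proof of Lemma 2.** Obtain $\bar z$ from $z$ by replacing each inactive $X_j$ with $\bar X_j=X_jI(|X_j|\le1/h)$. Put
$$W_1=\|P_n\xi z_{\mathcal A}\|,\qquad W_2=\max_{j\in\mathcal A^c}|P_n\xi\bar X_j|.$$
We claim that, for some constant $C_0\ge1$,
$$E(W_1/r_n-C_0)_+\to0,\qquad E(W_2/h-C_0)_+=O(1/n). \tag{A.1}$$

For the first claim, write
$$nW_1^2=P_n\|z_{\mathcal A}\|^2+n^{-1}\sum_{i\ne l}\xi_i\xi_lz_{i,\mathcal A}^{\mathrm T}z_{l,\mathcal A}.$$
The variables $\|z_{\mathcal A}\|^2/(q+1)$ are uniformly integrable. The first term is therefore at most $Cq$ plus a term that is $o(q)$ in $L^1$. The second term has second moment at most $2\operatorname{tr}\{(Ez_{\mathcal A}z_{\mathcal A}^{\mathrm T})^2\}\le Cq$, so it is $o(q+\log n)$ in $L^1$.

For the second claim, Bernstein's inequality gives $\Pr(W_2>th)\le2p\exp(-ctnh^2)$ for $t\ge1$. Integrate this bound over $t\ge C_0$.

Let $\varepsilon=\kappa_0/(32C_0)$ and $f_\delta=\rho(e-\bar z^{\mathrm T}\delta)-\rho(e)$. For $r_n/\varepsilon\le r\le1$, define
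$$\mathcal K_r=\{\delta:\|\delta\|\le r,\ h\|\delta_{\mathcal A^c}\|_1\le\varepsilon r^2\},\qquad \Delta_r=\sup_{\mathcal K_r}|(P_n-P)f_\delta|.$$
On $\mathcal K_r$ we have $|P_n\xi\bar z^{\mathrm T}\delta|\le rW_1+\varepsilon r^2W_2/h$. Also $4C_0(rr_n+\varepsilon r^2)\le\kappa_0r^2/4$. Markov's inequality and (F1), with $\Phi(t)=(t-\kappa_0r^2/4)_+$, give
$$\Pr(\Delta_r>\kappa_0r^2/2)\le C(r_n/r)E(W_1/r_n-C_0)_++CE(W_2/h-C_0)_+.$$
By (A.1), these bounds sum to $o(1)$ over the radii $r=2^{-l}$ in $[r_n/\varepsilon,1]$. We may thus assume $\Delta_r\le\kappa_0r^2/2$ for all of them.

Replacing $\bar z$ by $z$ changes $(P_n-P)f_\delta$ by at most $\sum_{\mathcal A^c}(H_j+EH_j)|\delta_j|\le2\sum_{\mathcal A^c}h_j|\delta_j|$. Let $D(\delta)$ be the left side of (2.4), with $K_1=2+(2+\kappa_0)/\varepsilon$. For $\delta\in\mathcal K_r$, (D3) yields
$$D(\delta)\ge\kappa_0\|\delta\|^2+(\kappa_0/\varepsilon)h\|\delta_{\mathcal A^c}\|_1-\kappa_0r^2/2.$$
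So $D\ge\kappa_0r^2/2$ on the boundary of $\mathcal K_r$.

If $\|\delta\|\ge r$, then $t\delta$ lies on this boundary for some $0<t\le r/\|\delta\|$. Since $D$ is convex and $D(0)=0$, we get $D(\delta)\ge\kappa_0r\|\delta\|/2$. Taking the largest dyadic $r\le\min(\|\delta\|,1)$ proves (b).

For (a), apply the same argument to $\delta$ supported on $\mathcal A$ and the single radius $r=r_n/\varepsilon\le t_n$. ∎

### Appendix B. Proof of Theorem 1

We first reduce (O1)–(O3) to two inequalities. For $T\subseteq\mathcal A$, put
$$N_T(\theta)=\|(b-\beta_\tau)_{T\cup\mathcal A^c}\|,\qquad \mu_T=\min\{\|\beta_{\tau,T}\|/\beta_{\min},\,q^{1/2}\}.$$
The set function $\mu_T$ is increasing and subadditive, and $\mu_T\ge|T|^{1/2}$. For constants $K\ge1$ and $0<\kappa\le1$, consider
$$\Psi(\theta):=L_n(\theta)-\widehat L+K\sum_{j\in\mathcal A^c}h_j|b_j|\ge0\quad\text{for all }\theta, \tag{B.1}$$
$$\Psi(\theta)\ge\kappa N_T(\theta)\min\{N_T(\theta),1\}\quad\text{for all }T,\theta\text{ with }N_T(\theta)\ge Kh\max(1,\mu_T). \tag{B.2}$$

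**Lemma B.1.** *Suppose* (B.1) *and* (B.2) *hold, $h_j=h$ on $\mathcal A$, and $M_0h\le\lambda\le\beta_{\min}/M_0$. If $M_0$ is large in terms of $K$, $\kappa$ and $a$, then* (O1) *holds, and* (O2) *holds when $q\lambda^2\le1/M_0$. If also $\widehat L\le C_*$ and $M_0$ is large in terms of $C_*$, then* (O3) *holds.*

The contraction argument for (O2) is modeled on Fan et al. (2018) and Tan, Wang, and Zhou (2022). For global minimizers under squared loss, see Zhang and Zhang (2012).

**Proof of Lemma B.1.** Both penalties are constant on $[a\lambda,\infty)$ and satisfy
$$(\lambda/2)\min(t,\lambda)\le p_\lambda(t)\le a\lambda^2,\qquad 0\le p_\lambda'\le\lambda,\qquad p'_\lambda(t)\ge\lambda/2\ \text{ for }t\le\lambda/2.$$
We take $M_0>2K$, so that $\lambda_j/2>Kh_j$.

*Proof of* (O1). Since $\Psi(\widehat\theta^o)=0$, (B.2) gives
$$\|(\widehat\beta^o-\beta_\tau)_T\|\le Kh\mu_T\quad\text{for all }T\subseteq\mathcal A. \tag{B.3}$$
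Taking $T=\{j\}$ shows that $\widehat\beta_j^o$ has the sign of $\beta_{\tau,j}$ and that $|\widehat\beta_j^o|\ge\beta_{\min}-Kh>a\lambda$. Near $\widehat\theta^o$ the active penalties are therefore constant, and $Q(\theta)-Q(\widehat\theta^o)\ge\Psi(\theta)\ge0$. This argument needs only (B.1) and (B.3).

*Proof of* (O2). Let $T(\theta)=\{j\in\mathcal A:|b_j|<a\lambda\}$. As $\beta_{\min}\ge2a\lambda$,
$$N_{T(\theta)}(\theta)\ge\beta_{\min}\mu_{T(\theta)}/2. \tag{B.4}$$
Write $T_t=T(\theta^{(t)})$ and $\mu_t=\mu_{T_t}$, and put
$$N_{t+1}=N_{T_t\cup T_{t+1}}(\theta^{(t+1)}),\qquad B_t=2\lambda\mu_t+(2K/M_0)\|b^{(t)}_{\mathcal A^c}\|.$$

The weights $w_j=p'_{\lambda_j}(|b_j^{(t)}|)$ vanish on $\mathcal A\setminus T_t$. For inactive $j$ we have $Kh_j-w_j\le(2K/M_0)|b_j^{(t)}|$, as one sees by separating the cases $|b_j^{(t)}|\le\lambda_j/2$ and $|b_j^{(t)}|>\lambda_j/2$. Comparing $\theta^{(t+1)}$ with $\widehat\theta^o$ in (2.2) and using (B.3), we obtain
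$$\Psi(\theta^{(t+1)})\le\lambda\mu_t(N_{t+1}+Kh\mu_t)+(2K/M_0)\|b^{(t)}_{\mathcal A^c}\|N_{t+1}.$$

Suppose $B_t<\kappa$. There are two cases.

- If $N_{t+1}\ge Kh\max(1,\mu_{T_t\cup T_{t+1}})$, the right side is at most $B_tN_{t+1}$. Then (B.2) gives $N_{t+1}\le B_t/\kappa$.
- Otherwise $N_{t+1}\le Kh(1+\mu_t+\mu_{t+1})$, and $Kh\mu_{t+1}\le N_{t+1}/2$ by (B.4).

In both cases $N_{t+1}\le2Kh+B_t/\kappa$. Using (B.4) again,
$$B_{t+1}\le(6K/M_0)N_{t+1}\le\kappa N_{t+1}/2\le\kappa Kh+B_t/2.$$
For large $M_0$ we have $B_0=2\lambda q^{1/2}<\kappa$ and $Kh<1/2$. By induction $B_t<\kappa$ for all $t$, and
$$N_{t+1}\le4Kh+2^{1-t}\lambda q^{1/2}/\kappa.$$
This is at most $\lambda/2$ once $2^t\ge8q^{1/2}/\kappa$. The next weights then vanish on $\mathcal A$ and exceed $Kh_j$ on $\mathcal A^c$. By (B.1), $\theta^{(t+2)}$ is an oracle estimator.

*Proof of* (O3). Suppose $Q(\theta)\le Q(\widehat\theta^o)$. Put $T=T(\theta)$, $N=N_T(\theta)$, $J=\{j\in\mathcal A^c:|b_j|>\lambda_j\}$ and $s^2=\sum_J\lambda_j^2$. Then
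$$L_n(\theta)-\widehat L+\frac12\sum_{\mathcal A^c\setminus J}\lambda_j|b_j|+\frac{s^2}2\le a\lambda^2|T|. \tag{B.5}$$
Since $L_n\ge0$, we have $s^2\le2(C_*+a)$. Also $s\le N$, and $\lambda|T|^{1/2}\le\min(2N/M_0,1)$ by (B.4). Hence
$$\Psi(\theta)\le a\lambda^2|T|+(K/M_0)sN\le(C/M_0)N\min(N,1).$$
If $T\cup J$ is nonempty, then $N\ge\max(\lambda,\beta_{\min}\mu_T/2)$, and the last display contradicts (B.2). So $T$ and $J$ are empty. Now (B.5) and (B.1) force $b_{\mathcal A^c}=0$ and $L_n(\theta)=\widehat L$. All oracle estimators have the same value of $Q$, which proves (O3). ∎

**Proof of Theorem 1.** We verify (B.1). Let $\widehat\psi$ be dual scores of the oracle fit. By convexity,
$$L_n(\theta)-\widehat L\ge-\sum_{j\in\mathcal A^c}b_jP_n\widehat\psi X_j. \tag{B.6}$$
It suffices to show that $|P_n\widehat\psi X_j|\le Ch_j$ for all inactive $j$.

Almost surely, at most $q+1$ residuals vanish. Indeed, $q+2$ zero residuals would impose on the $Y_i$ a nontrivial linear relation determined by the covariates, and this has probability zero by (D2). With $\widehat\delta=\widehat\theta^o-\theta_\tau$, it follows that
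$$|P_n\widehat\psi X_j|\le H_j+\frac{q+1}{nh}+|P_n\bar X_j\psi(e-z^{\mathrm T}\widehat\delta)|.$$
The middle term is at most $h$.

Apply (F2) with $F=\bar X_j$ and $t=2\ell_n$. With probability at least $1-1/n$, for all inactive $j$ and all $\delta$ supported on $\mathcal A$,
$$|(P_n-P)\bar X_j\psi(e-z^{\mathrm T}\delta)|\le C\Big\{\Big(\frac{q+\ell_n}n\Big)^{1/2}+\frac{\ell_n}{nh}\Big\}\le Ch.$$
Since $\theta_\tau$ minimizes $L$ and $\Pr(e=0)=0$, we have $PX_j\psi(e)=0$. Conditions (D1) and (D2) then give
$$|P\bar X_j\psi(e-z^{\mathrm T}\delta)|\le EH_j+CE|X_jz^{\mathrm T}\delta|\le h+C\|\delta\|.$$
Lemma 2(a) gives $\|\widehat\delta\|\le K_1r_n\le K_1h$. This proves (B.1), and also (B.3), for a large $K$. With Lemma 1, part (a) follows.

Under (D3), inequality (2.4) implies (B.2) for $K\ge K_1$, because $N_T(\theta)\le\|\theta-\theta_\tau\|$, $r_n\le h$ and $L_n(\theta_\tau)\ge\widehat L$. If $|e|$ is uniformly integrable, then $\widehat L\le P_n|e|\le C_*$ with probability tending to one. Lemma B.1 gives (b) and (c). ∎

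### Appendix C. Proof of Theorem 2

Take $\mathcal A=\{1,\ldots,q\}$ and $\eta=\beta_{0,\mathcal A}/\|\beta_0\|$. Let the following be independent:

- a random sign $S$;
- standard normal variables $Z,X_{q+2},\ldots,X_p$;
- a standard normal vector $g$ in $\eta^\perp\subset\mathbb R^q$;
- an error $e$ with density $1/4$ on $(-2,0)$ and $1/2$ on $[0,1)$.

Set
$$R=(1+S/2)^{1/2},\qquad x_{\mathcal A}=Z\eta+Rg,\qquad X_{q+1}=S,\qquad Y=x^{\mathrm T}\beta_0+e.$$
Then $E(zz^{\mathrm T})=I$ and $\beta_\tau=\beta_0$. The linearity condition, (C1)–(C3), (D1) and (D2) are immediate. Unit projections of $z$ have bounded fourth moments, so the Paley–Zygmund inequality and (2.3) give (D3).

Let $\widehat e_i$ be the oracle residuals and $\mathcal D=\{i:\widehat e_i=0\}$, so that $|\mathcal D|\le q+1$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $q<\log p$.* Given the active data, the variables $A_j=n^{-1}\sum_{i\notin\mathcal D}\psi(\widehat e_i)X_{ij}$, $j\ge q+2$, are independent $N\{0,(n-|\mathcal D|)/(4n^2)\}$. Their maximum exceeds $(\log p/n)^{1/2}/2$ with probability tending to one.

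The maximizing $j$ does not depend on the inactive entries in the rows $\mathcal D$. The right derivative of $Q_0$ along this coordinate is therefore at most $-A_j+O_p(q/n)+\lambda$. This is negative with probability tending to one.

*Case 2: $q\ge\log p$.* Now $q\to\infty$ and $q/n\le r_n^2\le2q/n$. Write $\delta$ supported on $\mathcal A$ as $(\delta_0,\gamma\eta+w)$ with $w\perp\eta$. By Lemma 2, $\widehat\delta=\widehat\theta^o-\theta_\tau$ has norm at most $K_1r_n$ with probability tending to one. We first show that its component $\widehat w$ is of exact order $r_n$.

Let $\zeta=P_n\psi(e)Rg$. This vector is conditionally normal, so $q/(10n)\le\|\zeta\|^2\le q/n$ with probability tending to one. Let $\zeta_{-i}$ omit the $i$th summand. Then
$$|R_ig_i^{\mathrm T}\zeta|\le V_i:=R_i^2\|g_i\|^2/n+|R_ig_i^{\mathrm T}\zeta_{-i}|,$$
where $V_i$ is independent of $e_i$ and $EV_i^2\le Cq/n$.

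Fix a small $t>0$. Evaluate $L_n$ at $\delta=(0,t\zeta)$, and use $\rho(e-s)-\rho(e)\le-s\psi(e)+(|s|-|e|)_+$. This gives
$$L_n(\theta_\tau)-\widehat L\ge t\|\zeta\|^2-n^{-1}\sum_i(tV_i-|e_i|)_+.$$
The last average has mean at most $Ct^2q/n$. So the left side is at least $tq/(20n)$ with probability at least $1-Ct-o(1)$. On the other hand, convexity gives
$$L_n(\theta_\tau)-\widehat L\le P_n\psi(e)z^{\mathrm T}\widehat\delta\le\|\widehat w\|\|\zeta\|+O_p(r_nn^{-1/2}).$$
Hence $\|\widehat w\|\ge ctr_n$ with probability at least $1-Ct-o(1)$.

Next, $E\psi(e-s)=-3s/8-|s|/8+O(s^2)$ uniformly in $s\in\mathbb R$, and $E(Sz_{\mathcal A})=0$. Apply (F2), with $\sigma^2=Cr_n$, to the functions $S\{\psi(e-z^{\mathrm T}\delta)-\psi(e)\}$, $\|\delta\|\le K_1r_n$. Since $P_nS\psi(e)=o_p(r_n)$, we get
$$P_nS\psi(\widehat e)=-D(\widehat\delta)/8+o_p(r_n),$$
where, for a standard normal variable $G$,
$$D(\delta)=E(S|z^{\mathrm T}\delta|)=\tfrac12E\big|\delta_0+(\gamma^2+\tfrac32\|w\|^2)^{1/2}G\big|-\tfrac12E\big|\delta_0+(\gamma^2+\tfrac12\|w\|^2)^{1/2}G\big|.$$
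As a function of $(\delta_0,\gamma,\|w\|)$, $D$ is free of $n$, continuous, homogeneous of degree one, and positive when $w\ne0$. By compactness, $D(\widehat\delta)\ge c_tr_n$ for some $c_t>0$, with probability at least $1-Ct-o(1)$.

One of the two directional derivatives of $Q_0$ along coordinate $q+1$ is at most $-|P_nS\psi(\widehat e)|+(q+1)/n+\lambda$. As $\lambda=o(r_n)$, it is negative with probability at least $1-Ct-o(1)$. Let $t\downarrow0$. ∎

### Appendix D. Proof of Theorem 3

Put $\eta=\Sigma^{1/2}\beta_\tau/\|\Sigma^{1/2}\beta_\tau\|$ and $m=p-1$. By (D4),
$$\Sigma^{-1/2}x_i=Z_i\eta+R_ig_i,$$
where $R_i\ge0$ and $g_i$ is uniform on the sphere of radius $m^{1/2}$ in $\eta^\perp$. By (1.1), the $g_i$ are independent of $\mathcal F=\sigma\{(Y_i,Z_i,R_i):i\le n\}$. The $e_i$ are $\mathcal F$-measurable. The variable $R^2$ is an average of squared standardized projections of $x$, so it is uniformly integrable with mean one.

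Every $\delta$ can be written as $(\delta_0,\Sigma^{-1/2}(\gamma\eta+w))$ with $w\perp\eta$, and then
$$z_i^{\mathrm T}\delta=\delta_0+\gamma Z_i+R_ig_i^{\mathrm T}w.$$
The norms of $\delta$ and $(\delta_0,\gamma,w)$ are equivalent. The vector $\delta$ is supported on $\mathcal A$ exactly when $w$ lies in $\mathcal H=\eta^\perp\cap\Sigma^{1/2}\mathbb R^{\mathcal A}$, which has dimension $q-1$. Let $\pi_j$ be the projection of the $j$th column of $\Sigma^{1/2}$ onto $(\Sigma^{1/2}\mathbb R^{\mathcal A})^\perp$. Then $\|\pi_j\|\le C$.

**Lemma D.1.** *Let $h=C_1(\log p/n)^{1/2}$ with $C_1\ge1$ a large constant. With probability tending to one, $h_j=h$ for all $j$, and* (B.1) *holds with $K=1$.*

**Proof of Lemma D.1.** We have $H_j\le\widetilde H_j:=2P_n\{|X_j|-1/(2h)\}_+$. Condition on the radii $\varrho_i=p^{-1/2}\|\Sigma^{-1/2}x_i\|$, which satisfy $P_n\varrho^2\le2$ with probability tending to one. Then $\widetilde H_j$ is a $Cn^{-1/2}$-Lipschitz function of independent uniform vectors on the sphere of radius $p^{1/2}$.

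The conditional mean of $\widetilde H_j$ is largest for the coordinate of largest variance. For that coordinate its expectation is at most $4hE[X_j^2I\{|X_j|>1/(2h)\}]=o(h)$. By (F3) and a union bound, $\max_jH_j\le h$ with probability tending to one.

For (B.1) we condition on the active columns, as in Wainwright (2009b). The dual scores of the oracle fit are functions of $\mathcal F$ and the projections $P_{\mathcal H}g_i$. They are orthogonal to the active columns, so $P_n\widehat\psi X_j=P_n\widehat\psi Rg^{\mathrm T}\pi_j$. When $P_nR^2\le2$, (F3) shows that this variable is conditionally sub-Gaussian with variance parameter $C/n$. A union bound and (B.6) complete the proof. ∎

Fix this $h$. It remains to prove (B.2). We need a spherical analogue of the Cameron–Martin shift inequality.

**Lemma D.2.** *Let $m\ge24$ and $d\le m/2$. Let $\Gamma$ be an $n\times d$ matrix with independent rows, each consisting of $d$ coordinates of a uniform point on the sphere of radius $m^{1/2}$ in $\mathbb R^m$. Obtain $\widetilde\Gamma$ by adding to the first column a fixed vector with entries in $[-\omega,\omega]$, where $\omega\le1$. For every measurable set $\mathcal B$,*
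$$\Pr(\widetilde\Gamma\in\mathcal B,\ \text{all rows of }\Gamma\text{ have squared norm}\le m/4)\le\Pr(\Gamma\in\mathcal B)^{1/2}\exp(5n\omega^2/2).$$

**Proof of Lemma D.2.** A row has density $f\propto\exp(-V)$, where
$$V(t)=-\tfrac12(m-d-2)\log(1-\|t\|^2/m).$$
On $\|t\|^2\le m/2$, differentiation gives $|\partial_1V|\le2|t_1|$ and $\partial_1^2V\le6$.

Let $t^s$ be $t$ with $s$ added to its first coordinate, where $|s|\le1$. For $\|t\|^2\le m/4$ we have $f(t)/f(t^s)\le\exp\{s\partial_1V(t)+3s^2\}$. Since $\partial_1V$ is odd, (F3) gives
$$\int_{\|t\|^2\le m/4}\frac{f(t)^2}{f(t^s)}\,dt\le\exp(3s^2)\,E\cosh(2s\Gamma_{11})\le\exp(5s^2).$$
Multiply over the rows and apply the Cauchy–Schwarz inequality. ∎

*A good event.* Uniform integrability and $ER^2=1$ bound $\Pr(R\ge1/2)$ away from zero. By (D5), there are $c_0,c_1\in(0,1)$ with $\Pr(|e|\ge c_0,R\ge c_0)\ge2c_1$. Put
$$\sigma_i=\operatorname{sign}(e_i)I(|e_i|\ge c_0,R_i\ge c_0),\qquad \tau_0=\min(\tau,1-\tau).$$
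Let $\mathcal E$ be the event on which

1. inequality (2.4) and the conclusions of Lemma D.1 hold;
2. $P_nR^2\le2$ and $P_n|\sigma|\ge c_1$;
3. $\max_i\|P_{\mathcal H}g_i\|^2\le m/4$;
4. $P_nI(|z^{\mathrm T}\delta|\ge c_0)\le\tau_0c_1/4$ for all $\delta$ supported on $\mathcal A$ with $\|\delta\|\le K_1r_n$.

Then $\Pr(\mathcal E)\to1$. For item 3, use (F3), $q=o(m)$ and $m\ge n-1$. For item 4, Chebyshev's inequality and (F2) bound the supremum by $Cr_n^2+O_p\{(q/n)^{1/2}\}$.

*Profiled losses.* Let $K_2\ge2$ be a constant to be chosen. For $T\subseteq\mathcal A$, put $k=\max(|T|,1)$. Call $(T,\alpha)$ *admissible* if
$$\alpha\in\{2^{-l}r_n:l=0,1,\ldots\}\quad\text{and}\quad\alpha\ge K_2hk^{1/2}.$$
Admissibility implies $4k\log p\le q+\log n$. Hence $k\le q/2$ and $r_n^2\le2q/n$.

For such $T$, fix a subspace $\mathcal W\subseteq\{w\in\mathcal H:(\Sigma^{-1/2}w)_T=0\}$ of dimension $q-1-k$. Let $\mathcal V$ be its orthogonal complement in $\mathcal H$, and fix a unit vector $\phi\in\mathcal V$. For $y\in\mathbb R^n$ and $v\in\eta^\perp\cap\mathcal W^\perp$, define
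$$\Pi(y)=\min_{\delta_0,\gamma,\,w\in\mathcal W}n^{-1}\sum_i\rho(y_i-\delta_0-\gamma Z_i-R_ig_i^{\mathrm T}w),\qquad A_v=\Pi\big((e_i-R_ig_i^{\mathrm T}v)_{i\le n}\big).$$
The map $v\mapsto A_v$ is convex, and $A_0=\Pi(e)\ge\widehat L$.

**Lemma D.3.** *There are constants $c_3,c>0$, free of $K_2$, such that every admissible pair satisfies*
$$\Pr(\mathcal E,\ A_{\alpha\phi}<A_0+c_3\alpha^2)\le2\exp(-cn\alpha^2).$$

**Proof of Lemma D.3.** Let $d=q-k$. Choose an orthonormal basis of $\mathrm{span}(\phi)\oplus\mathcal W$ with first vector $\phi$. Let the rows of the $n\times d$ matrix $\Gamma$ be the coordinates of the $g_i$ in this basis. For $0<\omega\le\alpha$, define
$$y_i=e_i+c_0\alpha\omega\sigma_i,\qquad \widetilde\Gamma_{i1}=\Gamma_{i1}+c_0\omega\sigma_i/R_i,$$
with no shift when $\sigma_i=0$. The other columns of $\widetilde\Gamma$ are those of $\Gamma$, so the function $\Pi$ is unaffected. The vector $y$ and the shifts are $\mathcal F$-measurable, and the shifts are at most $\omega$ in size. Moreover,
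$$y_i-\alpha R_i\widetilde\Gamma_{i1}=e_i-\alpha R_i\Gamma_{i1}. \tag{D.1}$$

For an $n\times d$ matrix $\Xi$, consider the problem
$$\Lambda(\Xi)=\min_{\delta_0,\gamma,\,w\in\mathbb R^d}n^{-1}\sum_i\rho\{y_i-\delta_0-\gamma Z_i-R_i(\Xi w)_i\}. \tag{D.2}$$
The $w$-components of its minimizers form a nonempty polyhedron. Let $\widehat w(\Xi)$ be the point of least norm in it.

*Step 1: on $\mathcal E$, $\|\widehat w(\widetilde\Gamma)\|\le C_2r_n$ for a constant $C_2\ge1$ free of $\omega$.* For $\Xi=\widetilde\Gamma$, the objective in (D.2) differs from the corresponding $L_n(\theta_\tau+\delta)$ by at most $\omega|\alpha-w_1|\le r_n(r_n+\|w\|)$. On the sphere $\|(\delta_0,\gamma,w)\|=C_2r_n$, inequality (2.4) gives, for large $C_2$,
$$L_n(\theta_\tau+\delta)-L_n(\theta_\tau)\ge cC_2^2r_n^2>(C_2+2)r_n^2.$$
The objective is thus larger on this sphere than at the origin. By convexity, all its minimizers lie inside.

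*Step 2: the unshifted first column gains little.* Condition on $\mathcal F$, with $P_nR^2\le2$. For $t>0$, put
$$\mathcal B=\{\Xi:\|\widehat w(\Xi)\|\le C_2r_n,\ \Lambda(\Xi)<\Pi(y)-8C_2t/n\},$$
where $\Pi$ is formed from the last $d-1$ columns of $\Xi$. We claim that $\Pr(\Gamma\in\mathcal B\mid\mathcal F)\le4\exp(-t)$.

For orthogonal $O$, the matrix $\Gamma O$ has the law of $\Gamma$, and $\widehat w(\Gamma O)=O^{\mathrm T}\widehat w(\Gamma)$. So $\widehat w=\widehat w(\Gamma)$ is spherically distributed; this use of rotations follows El Karoui et al. (2013). By (F3), $|\widehat w_1|\le\|\widehat w\|(2t/d)^{1/2}$ except with probability $2\exp(-t)$. When $\|\widehat w\|\le C_2r_n$, this bound is at most $C_2(8t/n)^{1/2}$.

The dual scores $\widehat\psi$ for $\Pi(y)$ depend only on $\mathcal F$ and the last $d-1$ columns. Given these, the $\Gamma_{i1}$ are independent and sub-Gaussian with variance parameter at most $2$. Hence $|n^{-1}\sum_i\widehat\psi_iR_i\Gamma_{i1}|\le(8t/n)^{1/2}$ except with probability $2\exp(-t)$. The claim follows because, by $(*)$,
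$$\Lambda(\Gamma)=\Pi\big((y_i-\widehat w_1R_i\Gamma_{i1})_i\big)\ge\Pi(y)-\widehat w_1n^{-1}\sum_i\widehat\psi_iR_i\Gamma_{i1}.$$

*Step 3: change of measure.* Take $t=7n\omega^2$. Lemma D.2, applied given $\mathcal F$, yields $\Pr(\mathcal E,\widetilde\Gamma\in\mathcal B)\le2\exp(-n\omega^2)$. On $\mathcal E\cap\{\widetilde\Gamma\notin\mathcal B\}$, Step 1 and (D.1) give
$$A_{\alpha\phi}\ge\Lambda(\widetilde\Gamma)\ge\Pi(y)-56C_2\omega^2.$$

*Step 4: the push raises the loss.* Now let $\widehat\psi$ be dual scores for $\Pi(e)$. On $\mathcal E$, the corresponding fit $\delta$ has norm at most $K_1r_n$, by (2.4). If $\sigma_i\ne0$ and $|z_i^{\mathrm T}\delta|<c_0$, then $\widehat\psi_i\sigma_i\ge\tau_0$. Items 2 and 4 therefore give $P_n\widehat\psi\sigma\ge\tau_0c_1/2$. By $(*)$,
$$\Pi(y)\ge A_0+c_2\alpha\omega,\qquad c_2=c_0c_1\tau_0/2.$$
Choosing $\omega=c_2\alpha/(112C_2)$ proves the lemma, with $c_3=c_2^2/(224C_2)$. ∎

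**Lemma D.4.** *For an admissible pair, let*
$$\mathcal S=\{v\in\eta^\perp\cap\mathcal W^\perp:\|v\|=\alpha,\ h\|(\Sigma^{-1/2}v)_{\mathcal A^c}\|_1\le\varepsilon\alpha^2\}.$$
*If $\varepsilon$ is small and $K_2$ is large then, with probability tending to one, $\inf_{\mathcal S}A_v\ge A_0+c_3\alpha^2/2$ for all admissible pairs.*

**Proof of Lemma D.4.** We bound increments by the device of Schechtman (2006). Condition on $\mathcal F$, with $P_nR^2\le2$, and on the $P_{\mathcal W}g_i$. This fixes the function $\Pi$, which satisfies $|\Pi(y)-\Pi(y')|\le n^{-1}\|y-y'\|_1$.

For $v,v'\in\mathcal S$, the vectors $v_\pm=(v\pm v')/2$ are orthogonal. Condition further on the $g_i^{\mathrm T}v_+$. The remaining components of the $g_i$ are independent and uniform on spheres of radius at most $m^{1/2}$, in dimension at least $m/2$. As a function of these components, $A_v-A_{v'}$ is odd and has Lipschitz constant at most $Cn^{-1/2}\|v-v'\|$. By (F3), the hypothesis of (F4) holds with $\sigma=Cn^{-1/2}$.

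Each $v\in\mathcal S$ equals $P_{\mathcal V}v+\sum_{j\in\mathcal A^c}(\Sigma^{-1/2}v)_j\pi_j$. Therefore
$$E\sup_{\mathcal S}G^{\mathrm T}v\le\alpha k^{1/2}+C(\log p)^{1/2}\varepsilon\alpha^2/h\le Cn^{1/2}\alpha^2(K_2^{-1}+\varepsilon).$$
Note that $\alpha\phi\in\mathcal S$. Apply (F4) with $t=\varepsilon n^{1/2}\alpha$. Except with probability $2\exp(-\varepsilon^2n\alpha^2)$,
$$\sup_{\mathcal S}|A_v-A_{\alpha\phi}|\le C(K_2^{-1}+\varepsilon)\alpha^2\le c_3\alpha^2/2,$$
provided $\varepsilon$ is small and $K_2$ is large. Fix such an $\varepsilon$.

Together with Lemma D.3, this shows that a given pair fails on $\mathcal E$ with probability at most $4\exp(-cn\alpha^2)$. At most $2p^k$ sets $T$ share a value of $k$. Their admissible radii are dyadic and satisfy $n\alpha^2\ge K_2^2k\log p$. For large $K_2$, the total failure probability is at most
$$\Pr(\mathcal E^c)+C\sum_{k\ge1}p^{k(1-cK_2^2)}\to0.\qquad∎$$

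**Proof of Theorem 3.** Work on $\mathcal E$ and the event of Lemma D.4, and take $K$ large. Let $N=N_T(\theta)\ge Kh\max(1,\mu_T)$ and $\delta=\theta-\theta_\tau$. If $\|\delta\|\ge K_1r_n$, then (2.4) gives (B.2). So suppose $\|\delta\|<K_1r_n$.

Fix a constant $c_4>0$ with $c_4\le1/K_1$ and $c_4\le1/(2\|\Sigma^{-1/2}\|)$. Since $c_4N<r_n$, there is $\alpha=2^{-l}r_n$ with $c_4N/2<\alpha\le c_4N$. The pair $(T,\alpha)$ is admissible when $K\ge2K_2/c_4$.

Write the slope part of $\delta$ as $\Sigma^{-1/2}(\gamma\eta+w+v)$, with $w\in\mathcal W$ and $v\in\eta^\perp\cap\mathcal W^\perp$. The vector $\Sigma^{-1/2}w$ vanishes on $T\cup\mathcal A^c$. Hence $b_{\mathcal A^c}=(\Sigma^{-1/2}v)_{\mathcal A^c}$ and
$$N\le|\gamma|\frac{\|\beta_{\tau,T}\|}{\|\Sigma^{1/2}\beta_\tau\|}+\|\Sigma^{-1/2}\|\,\|v\|.$$
Here $|\gamma|\le C(q/n)^{1/2}$ and $\|\beta_{\tau,T}\|/\|\beta_\tau\|\le\mu_Tq^{-1/2}$. The first term is thus at most $C\mu_Tn^{-1/2}\le N/2$. It follows that $\|v\|\ge c_4N\ge\alpha$.

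There are two cases.

- If $h\|b_{\mathcal A^c}\|_1>\varepsilon\alpha^2$, Lemma D.1 gives $\Psi(\theta)\ge(K-1)\varepsilon\alpha^2$.
- Otherwise $\alpha v/\|v\|\in\mathcal S$. Lemma D.4 and convexity give $L_n(\theta)\ge A_v\ge A_0+c_3\alpha^2/2\ge\widehat L+c_3\alpha^2/2$.

In both cases $\Psi(\theta)\ge cN^2$, which proves (B.2).

By Lemma D.1, $Q\equiv Q_0$ and (B.1) holds. The bound on $\widehat L$ is as in the proof of Theorem 1. After enlarging $M_0$ by the factor $C_1$, Lemma B.1 gives all three conclusions. ∎
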